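# Exact Scaling of the Correlation Integral on a Strange Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Grassberger–Procaccia correlation integral scales exactly if it equals $cr^\nu$ for all small $r$. This is the condition under which the least square and moment estimators of correlation dimension have no asymptotic bias at any small fixed radii. It is asked here whether the natural measure of a strange attractor can satisfy it. For the 'max' metric the answer is yes. The symmetric baker's map with any contraction ratio below $1/2$ scales exactly after a suitable $C^{1+\delta}$ change of coordinates, although it never does so after an affine one. Further, the exponents of exact scaling on $\mathbb R^d$ with the 'max' metric are precisely the numbers $0\le\nu<d$, and every $1\le\nu<d$ is attained by an Ahlfors regular measure.

**Keywords:** *correlation dimension, exact scaling, lacunarity, baker's map, autocorrelation, moment estimators, least square estimators.*

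# 1 Introduction

Give $\mathbb R^d$ the 'max' metric, and let $\mu$ be a Borel probability measure on it. Its *correlation integral* [6] is
$$C(r)=\mu\times\mu\{(x,x'):|x-x'|_\infty\le r\}.$$
The measure has *exact scaling* with exponent $\nu$ if, for some $c,r_0>0$,
$$C(r)=cr^\nu,\qquad 0<r\le r_0. \tag{1}$$
It is *Ahlfors regular* of dimension $\nu$ if its support is compact and balls of radius $r\le1$ centered on the support have mass comparable to $r^\nu$.

Fix $0<\lambda<1/2$ and $d\ge2$, and put $\alpha=\log2/\log(1/\lambda)$. With braces denoting fractional parts, define
$$T(x,y,x_3,\dots,x_d)=\big(\{2x\},\ \lambda y+(1-\lambda)\lfloor2x\rfloor,\ \{2x_3\},\dots,\{2x_d\}\big)$$
on $[0,1)\times[0,1]\times[0,1)^{d-2}$. For $d=2$ this is the dissipative baker's map. Its natural measure is $m=\mathrm{Leb}\times\sigma\times\mathrm{Leb}^{d-2}$, where $\sigma$ is the uniform measure on the Cantor set $K$ of ratio $\lambda$. The measure $m$ is ergodic, and it is Ahlfors regular of dimension $d-1+\alpha$. The principal result concerns its images.

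**Theorem 1** *For every $0<\lambda<1/2$ and $d\ge2$ there are $\delta>0$ and a $C^{1+\delta}$ diffeomorphism of $\mathbb R^d$ of the form*
$$h(x,y,x_3,\dots,x_d)=\big(U(x),\ U(x)+\Phi(y),\ x_3,\dots,x_d\big) \tag{2}$$
*such that $mh^{-1}$ has exact scaling in the 'max' metric, with exponent $\nu=d-1+\alpha$.*

Condition (1) is the model from which Takens [15] derived his estimator of dimension; see also Borovkova, Burton and Dehling [2]. Serinko [13] showed that the standard estimators converge to $\nu$ for all choices of radii below $r_0$ if and only if (1) holds. This raises the question of whether the condition is ever met by the fractal measures for which the estimators are intended. Familiar examples of (1), such as the sphere in Euclidean $\mathbb R^3$, have integer exponent. On fractals, $C(r)/r^\nu$ often fails even to converge. This effect, called lacunarity, was described by Badii and Politi [1], and its influence on the Takens estimator by Theiler [16].

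Theorem 1 shows that the entire bias of the baker's map can be removed by the choice of observable. It is also the main step in finding the possible exponents.

**Theorem 2** *Give $\mathbb R^d$, $d\ge1$, the 'max' metric.*

1. *Some probability measure has exact scaling with exponent $\nu$ if and only if $0\le\nu<d$.*
2. *If $1\le\nu<d$, the measure can be taken Ahlfors regular. If $0<\nu<1/2$, it cannot.*

The next result shows that the obvious candidates fail.

**Theorem 3** *Exact scaling fails for each of the following measures:*

1. *$mh^{-1}$, when $h$ is an invertible affine map;*
2. *$mh^{-1}$, when $d=2$, $\lambda<1/4$, and $h$ is a $C^2$ diffeomorphism of the form (2);*
3. *any non-atomic self-similar measure on $\mathbb R$, with or without overlaps.*

Earlier results in the direction of Theorem 1 are asymptotic. For self-similar measures under a separation condition, renewal theory shows that quadratic averages such as $C(r)/r^\nu$ are asymptotically constant or asymptotically periodic in $\log r$ (Lau and Wang [10]). The closest work is that of Kesseböhmer and Kombrink [9]. They made lattice Cantor sets Minkowski measurable by a diffeomorphism whose derivative is a power of an affine function of the devil's staircase. The first term of $\Phi$ below adapts their device. That nonlinear changes of coordinates can produce Fourier decay is known from Kaufman [8] and Ekström [3]. These methods give limits and bounds, whereas (1) is an identity on an interval. To our knowledge, no example of (1) with non-integer exponent in a finite dimensional normed space has been given before.

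Section 2 draws the consequences for the estimators. The theorems are proven in Section 3. One lemma, on functions with a prescribed autocorrelation, is proven in the appendix.

# 2 Consequences for the Estimators

Let $h,\nu,c,r_0$ be as in Theorem 1. Write $C_n(r;z)$ for the proportion of pairs $0\le i,j<n$ with $|h(T^iz)-h(T^jz)|_\infty\le r$.

**Corollary 1** *For $m$-almost every $z$, and also for Lebesgue almost every $z$,*
$$\lim_{n\to\infty}C_n(r;z)=cr^\nu,\qquad 0<r<r_0.$$

**Proof:** By [13, Theorem 2], the empirical correlation integral of a measurable $\mathbb R^d$-valued observable of an ergodic system converges almost surely, uniformly in $r$, in the 'max' metric. This gives the first claim.

If $z$ and $z'$ differ only in the coordinate $y$, then $|h(T^iz)-h(T^iz')|_\infty\to0$. Since $cr^\nu$ is continuous, the conclusion passes from $z$ to $z'$. The marginal of $m$ on the remaining coordinates is Lebesgue measure, so the second claim follows. ∎

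*Example 1.* MOMENT ESTIMATORS. For $\theta>0$ and $0<r'<r_0$ let
$$M_n=C_n(r';z)^{-1}\int_{[0,r']}(r/r')^\theta\,dC_n(r;z).$$
Corollary 1 gives $M_n\to\nu/(\nu+\theta)$. Hence the estimator $\theta M_n/(1-M_n)$ converges almost surely to $\nu$, simultaneously for all such $\theta$ and $r'$.

*Example 2.* LEAST SQUARE ESTIMATORS. Take two or more distinct radii $r_i\in(0,r_0)$. The slope of the line fitted to the points $(\log r_i,\log C_n(r_i;z))$ converges almost surely to $\nu$. There is no need to shrink the radii with $n$, as is done in [12]. In affine coordinates, by contrast, inequality (14) below shows that the slope fitted at $\lambda r$ and $r$ has a limit strictly below $\nu$ for every small $r$.

**Remark 1** *The observable $h$ is built from knowledge of $\lambda$. Theorem 1 is therefore an existence theorem, and it does not provide a way to correct data from an unknown system.*

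**Remark 2** *Three questions are left open: whether Theorem 1 holds for the Euclidean metric, whether a $C^\infty$ map not of the form (2) can replace $h$, and whether Ahlfors regular examples exist for $1/2\le\nu<1$.*

# 3 The Proofs

Let $X$ and $Y$ be independent, and let $(X',Y')$ be an independent copy of the pair. Suppose that $X$ has a bounded density $f$, with autocorrelation
$$\psi(u)=(f\star f)(u)=\int f(t)f(t+u)\,dt,$$
and that $Y$ is non-atomic, with correlation integral $F$. The even function $\psi$ is the density of $X-X'$. For $|u|\le r$, the event $|u+Y-Y'|\le r$ has probability $[F(r+u)+F(r-u)]/2$. The correlation integral of $(X,X+Y)$ is therefore
$$\int_{-r}^r\psi(u)F(r+u)\,du. \tag{3}$$

The plan is to prescribe (3), solve for $\psi$, and recover $f$. The difficulty is that $\psi$ inherits the roughness of $F$, yet must be an autocorrelation near $0$. For this reason $F$ is given a positive second term. That term forces a cusp of $\psi$ at the origin, and the Fourier transform of the cusp dominates that of the rough part.

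Put
$$p=1/\alpha,\qquad \gamma=\frac1{3p(p+1)}<\frac16,\qquad \epsilon=\frac{\alpha\gamma}4,\qquad q=p(1+\epsilon),\qquad\langle\xi\rangle=1+|\xi|.$$
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants, and $\hat g(\xi)=\int g(u)e^{-i\xi u}du$.

Let $\mathcal B$ be the Banach space of real functions that are inverse Fourier transforms of functions $\hat g$ with
$$\|g\|=\operatorname*{ess\,sup}_\xi\,\langle\xi\rangle^{1+\epsilon}|\hat g(\xi)|<\infty.$$
For a function on a compact interval $I$, let $\|g\|_I$ be the infimum of the norms of its extensions. The following facts are elementary.

* The norm $\|\cdot\|_I$ dominates the supremum norm and is dominated by the $C^2$ norm, up to constants. Multiplication by a function in $C_c^\infty$ is bounded on $\mathcal B$.
* Dilations are bounded on $\mathcal B$, and
$$\|g(\cdot/\tau)\|\le\tau^{-\epsilon}\|g\|,\qquad0<\tau\le1. \tag{4}$$
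* The sets $\{\|g\|_I\le M\}$ are closed under pointwise limits on $I$. This follows from weak-\* compactness in $L^\infty$, because $\langle\xi\rangle^{-1-\epsilon}$ is integrable.

A function $\rho$ on $(0,s_0]$ is said to have *order $a$* if
$$|\rho|_{a,s_0}=\sup_{0<s\le s_0}s^{-a}\|\rho(s\,\cdot)\|_{[1/2,1]}<\infty.$$
These functions form a Banach space. When $s_0$ is not mentioned, it is some sufficiently small number. Order is preserved by dilation and by multiplication by a function smooth near $0$. A function of positive order is extended continuously by $\rho(0)=0$.

**Lemma 1** *Let $\rho$ have order $a>\epsilon$, and let $s\le s_0$. Some $g\in\mathcal B$ supported in $[0,2]$ agrees with $\rho(s\,\cdot)$ on $[0,1]$ and satisfies $\|g\|\lesssim s^a|\rho|_{a,s_0}$. Consequently $\|\rho(s|\cdot|)\|_{[-1,1]}\lesssim s^a|\rho|_{a,s_0}$. The constants do not depend on $s_0$.*

**Proof:** Put $\tau_k=(3/4)^k$. Choose $\zeta\in C_c^\infty((1/2,1))$ and $\zeta_0\in C_c^\infty((1/2,2))$ with $\zeta_0(v)+\sum_{k\ge1}\zeta(v/\tau_k)=1$ on $(0,1]$. Let $g_k$ extend $\rho(s\tau_k\,\cdot)$ from $[1/2,1]$, with norm at most $2(s\tau_k)^a|\rho|_{a,s_0}$. Take
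$$g=\zeta_0g_0+\sum_{k\ge1}(\zeta g_k)(\cdot/\tau_k).$$
By (4), the $k$th term has norm $\lesssim s^a\tau_k^{a-\epsilon}|\rho|_{a,s_0}$, and these bounds are summable. For the second claim use $g(v)+g(-v)$. ∎

Define
$$\mathcal L[\psi,G](r)=r^{-\alpha}\frac d{dr}\int_{-r}^r\psi(u)G(r+u)\,du.$$

**Lemma 2** *Suppose that $\|\psi(s\,\cdot)\|_{[-1,1]}\le Ms^a$ for $s\le s_0$, and that $G$ has order $a'>\epsilon$ on $(0,2s_0]$. Then $\mathcal L[\psi,G]$ exists on $(0,s_0]$, and*
$$|\mathcal L[\psi,G]|_{a+a'-\alpha,\,s_0}\lesssim M\,|G|_{a',2s_0},$$
*with a constant independent of $s_0$.*

**Proof:** Fix $s\le s_0$. Take $g_1$ supported in $[-2,2]$ and equal to $\psi(s\,\cdot)$ on $[-1,1]$, with $\|g_1\|\lesssim Ms^a$. By Lemma 1, take $g_2$ supported in $[0,4]$ and equal to $G(s\,\cdot)$ on $[0,2]$, with $\|g_2\|\lesssim s^{a'}|G|_{a',2s_0}$. Set
$$W(x)=\int_{u\le x}g_1(u)g_2(x+u)\,du.$$
For $1/2\le x\le1$, the integral in the definition of $\mathcal L$ equals $sW(x)$ at $r=sx$. It therefore suffices to show that $W$ is $C^1$ with $\|W'\|\lesssim\|g_1\|\|g_2\|$.

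Put $v=x+u$. On the supports of $g_1$ and $g_2$, the condition $u\le x$ reads $v-2u\in[0,8]$. Hence
$$\hat W(\xi)=\frac1{2\pi}\int\hat 1_{[0,8]}(t)\,\hat g_1(2t-\xi)\,\hat g_2(\xi-t)\,dt,$$
and so
$$|\hat W(\xi)|\lesssim\|g_1\|\|g_2\|\int\langle t\rangle^{-1}\langle2t-\xi\rangle^{-1-\epsilon}\langle\xi-t\rangle^{-1-\epsilon}dt.$$
The range $|t|\le|\xi|/4$ contributes $O(\langle\xi\rangle^{-2-2\epsilon}\log(2+|\xi|))$ to this integral. Elsewhere $\langle t\rangle^{-1}\lesssim\langle\xi\rangle^{-1}$, and at least one of $|2t-\xi|$ and $|\xi-t|$ is at least $|\xi|/3$. That range contributes $O(\langle\xi\rangle^{-2-\epsilon})$. Thus $|\xi\hat W(\xi)|\lesssim\|g_1\|\|g_2\|\langle\xi\rangle^{-1-\epsilon}$. ∎

The contracting coordinate is constructed next.

**Lemma 3** *There is an increasing $C^{1+\epsilon}$ diffeomorphism $\Phi$ of $\mathbb R$ for which the correlation integral of $\sigma\Phi^{-1}$ is*
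$$F(v)=a_0v^\alpha+a_1v^{\alpha+\epsilon}+R(v),$$
*where $a_0>0$, $a_1>0$, and $R$ has order $\alpha+2\epsilon$.*

**Proof:** *Construction.* For $a\in\{p,q\}$ and $\omega\in\{0,1\}^{\mathbb N}$ put
$$\pi_a\omega=(1-2^{-a})\sum_{k\ge1}\omega_k2^{-a(k-1)}.$$
Let $\Gamma_a$ be the distribution function of $\pi_a\omega$ under fair coin tossing. The law of $\pi_p\omega$ is $\sigma$, and $\Gamma_p$ is Hölder of exponent $\alpha$.

Suppose that $\omega>\omega'$ lexicographically, with the first difference in place $k+1$. Then
$$z_a:=\pi_a\omega-\pi_a\omega'\asymp2^{-ak},$$
so $z_q\asymp z_p^{1+\epsilon}$. The function on $K$ given by $V(\pi_p\omega)=\int_0^{\pi_q\omega}(1+\Gamma_q)^q$ therefore satisfies $|V(y)-V(y')|\lesssim|y-y'|^{1+\epsilon}$. By Whitney's extension theorem [14, Ch. VI], applied with zero derivative on $K$, it extends to a $C^{1+\epsilon}$ function on $\mathbb R$ with bounded derivative. For small $\kappa>0$,
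$$\Phi(y)=\int_0^y(1+\Gamma_p)^p-\kappa V(y)$$
is an increasing $C^{1+\epsilon}$ diffeomorphism. Write $Y(\omega)=\Phi(\pi_p\omega)$.

Let $w$ be a word of length $n\ge0$ with binary value $j\in[0,2^n)$, and put $t_{n,j}=2^{-n}+j4^{-n}$. The self-similarity of $\Gamma_p$ and $\Gamma_q$ gives
$$Y(w\omega)-Y(w\omega')=D_n(t_{n,j}), \tag{5}$$
where
$$D_n(t)=\int_{\pi_p\omega'}^{\pi_p\omega}(t+4^{-n}\Gamma_p)^p-\kappa\int_{\pi_q\omega'}^{\pi_q\omega}(t+4^{-n}\Gamma_q)^q.$$
Put also $D(t)=z_pt^p-\kappa z_qt^q$. Since $q>p>1$ and $z_q\lesssim z_p$, one can fix $\kappa$ so small that
$$D_n^{(i)}(t)\asymp z_p2^{-n(p-i)},\qquad D^{(i)}(t)\asymp z_pt^{p-i},\qquad i=0,1,2, \tag{6}$$
uniformly in $n$, in $\omega>\omega'$, and in $t\in[2^{-n},2^{1-n}]$.

Let $P^*$ be the law of $(\omega,\omega')$ when $\omega_1=1$, $\omega_1'=0$, and all other digits are independent and fair. Under $P^*$ one has $z_p\asymp z_q\asymp1$. Let $\eta_n$ be the law of $D_n(t_{n,j})$ under $P^*$, with $j$ uniform and independent. It is supported where $v\asymp2^{-pn}$. Sorting pairs of sequences by their longest common prefix gives
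$$dF=\sum_{n\ge0}2^{-n-1}\eta_n. \tag{7}$$

*The main terms.* The intervals $[t_{n,j},t_{n,j}+4^{-n})$ partition $(0,2)$. Let $\tilde D$ be the step function equal to $D_n(t_{n,j})$ on the corresponding interval. Then (7) says that
$$F(v)=\tfrac12E^*\,\mathrm{Leb}\{t\in(0,2):\tilde D(t)\le v\}.$$
Comparison of the integrands gives $|\tilde D(t)-D(t)|\lesssim t^{p+1}$. Only $t\lesssim v^\alpha$ can contribute, and there this error is $O(v^{1+\alpha})$. By (6), for small $v$,
$$F(v)=F_0(v)+O(v^{2\alpha}),\qquad F_0(v)=\tfrac12E^*D^{-1}(v). \tag{8}$$

Let $y(x)=1+x+\cdots$ be the analytic solution of $y-xy^{1+\epsilon}=1$ near $x=0$. Then
$$D^{-1}(v)=(v/z_p)^\alpha\,y\big(\kappa z_qz_p^{-1-\epsilon}v^\epsilon\big)^\alpha.$$
It follows that $F_0(v)=v^\alpha\Theta(v^\epsilon)$, where $\Theta$ is analytic near $0$, $a_0=\Theta(0)>0$ and $a_1=\Theta'(0)>0$. The function $F_0-a_0v^\alpha-a_1v^{\alpha+\epsilon}$ has order $\alpha+2\epsilon$. It remains to show the same for $F-F_0$.

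*Fourier decay.* It is claimed that
$$|\hat\eta_n(\xi)|\lesssim\langle2^{-pn}\xi\rangle^{-\gamma}. \tag{9}$$
Two estimates for sums over $N$ consecutive integers are used [5, Theorems 2.1 and 2.2].

* (Kusmin–Landau) If $\phi'$ is monotone and $0<\theta\le\phi'\le1$, then $|\sum e^{i\phi(j)}|\lesssim1/\theta$.
* (van der Corput) If $\phi''\asymp\theta$, then $|\sum e^{i\phi(j)}|\lesssim N\theta^{1/2}+\theta^{-1/2}$.

Put $N=2^n$ and $\tau=2^{-pn}\xi$. One may assume $\tau\ge1$.

Suppose first that $\tau\le N^{3/2}$, and fix $(\omega,\omega')$ in the support of $P^*$. By (6), the phase $j\mapsto\xi D_n(t_{n,j})$ has second derivative $\asymp\tau/N^2$. Therefore
$$|\hat\eta_n(\xi)|\lesssim\tau^{1/2}/N+\tau^{-1/2}\lesssim\tau^{-1/6}.$$

Suppose next that $\tau>N^{3/2}$. For a word $w$ put $e_w=Ee^{-i\xi Y(w\omega)}$, with all digits of $\omega$ fair. Then $\hat\eta_n(\xi)$ is the average of $e_{w1}\overline{e_{w0}}$ over words $w$ of length $n$. So it suffices to bound $|e_{w'}|^2$ for each word $w'$ of length $n+1$.

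Such a word has $H=2^{l-n-1}$ extensions of length $l$, and their binary values $j$ are consecutive. The Cauchy–Schwarz inequality and (5) give
$$|e_{w'}|^2\le E\,\Big|\frac1H\sum_je^{i\xi D_l(t_{l,j})}\Big|.$$
Here the expectation is over two independent fair sequences, labeled so that $\omega>\omega'$. By (6), the phase has a monotone derivative in $j$ of size
$$\asymp z_p\,\xi\,2^{-l(p+1)}\asymp z_p(\tau/N)H^{-p-1}.$$
Since $\tau/N>\tau^{1/3}\ge1$, one can choose $H\asymp(\tau/N)^{1/(p+1)}$ so that this derivative is at most $1$ and is $\asymp z_p$. As $P(z_p\le x)\lesssim x^\alpha$ and $\alpha<1$, the Kusmin–Landau estimate yields
$$|e_{w'}|^2\lesssim E\min\{1,(Hz_p)^{-1}\}\lesssim H^{-\alpha}\lesssim\tau^{-\gamma}.$$
This proves (9).

*The remainder.* Take $\zeta\in C_c^\infty((1/4,2))$ equal to $1$ on $[1/2,1]$. For small $s$ put
$$E_s(v)=s^{-\alpha}\zeta(v)(F-F_0)(sv).$$
By (8), $|\hat E_s|\lesssim s^\alpha$.

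By (7), on $[1/4,2]$ the function $s^{-\alpha}F(sv)$ is a bounded constant plus a bounded number of bounded multiples of the functions $G(v)=\eta_n((0,sv])$ with $2^{-pn}\asymp s$. For each of these, $(\zeta G)'=\zeta\,dG+\zeta'G$. The first term has transform $O(\langle\xi\rangle^{-\gamma})$ by (9). The second has transform $O(\langle\xi\rangle^{-1})$, since it has bounded variation. Also $s^{-\alpha}\zeta F_0(s\,\cdot)$ is bounded in $C^2$. Hence
$$|\hat E_s(\xi)|\lesssim\min\{s^\alpha,\langle\xi\rangle^{-1-\gamma}\}\le s^{\alpha(\gamma-\epsilon)/(1+\gamma)}\langle\xi\rangle^{-1-\epsilon}.$$
The exponent of $s$ is at least $\alpha\gamma/2=2\epsilon$. Thus $F-F_0$ has order $\alpha+2\epsilon$. ∎

**Lemma 4** *With $F$ as in Lemma 3, there are $b,c_1>0$ and a function $\rho$ of order $2\epsilon$ such that $\psi(u)=1-b|u|^\epsilon+\rho(|u|)$ satisfies*
$$\int_{-r}^r\psi(u)F(r+u)\,du=c_1r^{1+\alpha}(1-r/2)^{2-d} \tag{10}$$
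*for all small $r>0$.*

**Proof:** Take $c_1=2^{1+\alpha}a_0/(1+\alpha)$. Let $J(r)$ be $r^{-\alpha}$ times the derivative of the right side of (10). It is smooth near $0$, and $J(0)=2^{1+\alpha}a_0$. Both sides of (10) tend to $0$ with $r$, so it is enough to solve $\mathcal L[\psi,F]=J$.

For even continuous $\psi$, differentiation gives $\mathcal L[\psi,v^\alpha]=2^\alpha(\psi+\mathcal K\psi)$, where
$$\mathcal K\psi(r)=\int_{-1}^1\psi(r|x|)k(x)\,dx,\qquad k(x)=\alpha2^{-\alpha}(1+x)^{\alpha-1}.$$
The function $k$ is a probability density, so $k_a=\int|x|^ak(x)\,dx<1$ for $a>0$. Dilation by $|x|$ has norm at most $|x|^{2\epsilon}$ on functions of order $2\epsilon$. Riemann–Stieltjes sums and closure under pointwise limits then give
$$|\mathcal K\rho|_{2\epsilon,s_0}\le k_{2\epsilon}|\rho|_{2\epsilon,s_0}.$$
Thus $I+\mathcal K$ is invertible, with a bound independent of $s_0$.

Since $\mathcal L[1,v^{\alpha+\epsilon}]=2^{1+\alpha+\epsilon}r^\epsilon$, the terms in $r^\epsilon$ cancel if
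$$b=\frac{2^{1+\epsilon}a_1}{a_0(1+k_\epsilon)}>0.$$
Write $F_1=F-a_0v^\alpha$, which has order $\alpha+\epsilon$. The equation becomes
$$2^\alpha a_0(I+\mathcal K)\rho+\mathcal L[\rho(|\cdot|),F_1]=J-J(0)-\mathcal L[1,R]+b\,\mathcal L[|u|^\epsilon,F_1].$$
A smooth cutoff of $|u|^\epsilon$ belongs to $\mathcal B$, so the right side has order $2\epsilon$ by Lemma 2.

By Lemmas 1 and 2, the map $\rho\mapsto\mathcal L[\rho(|\cdot|),F_1]$ takes order $2\epsilon$ boundedly to order $3\epsilon$. Its norm on functions of order $2\epsilon$ on $(0,s_0]$ is therefore $O(s_0^\epsilon)$. For small $s_0$, a Neumann series gives the solution. ∎

The last ingredient is proven in the appendix.

**Lemma 5** *There are positive constants $S,L,c_0$, depending only on $\epsilon$, with the following property. For every $\rho$ of order $2\epsilon$ there is a real function $g$, Hölder of exponent $\epsilon/4$ and supported in $[-L,L]$, such that $|g|\le S$ and*
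$$(g\star g)(u)=c_0-|u|^\epsilon+\rho(|u|)$$
*in a neighborhood of $0$. The neighborhood may depend on $\rho$.*

**Proof of Theorem 1:** Take $\Phi$ from Lemma 3 and $\psi,b,\rho$ from Lemma 4. Put $A=2S$. Choose $\ell>0$ so small that
$$(b\ell^\epsilon)^{-1}>2A^2(L+1)+4ALS+c_0.$$
Apply Lemma 5 to the function $\rho(\ell u)/(b\ell^\epsilon)+A^2u$, which has order $2\epsilon$, and let $g$ be the result. Since $|\int g|\le2LS$, there is $M>L+1$ with
$$2A^2M+2A\int g+c_0=(b\ell^\epsilon)^{-1}.$$
The function $f_1=A1_{[-M,M]}+g$ is Hölder and at least $S$ on $[-M,M]$. For small $|u|$,
$$(f_1\star f_1)(u)=A^2(2M-|u|)+2A\int g+(g\star g)(u)=\frac{\psi(\ell u)}{b\ell^\epsilon}.$$
Let $f$ be the probability density proportional to $f_1(\cdot/\ell)$. Near $0$, its autocorrelation is a positive multiple of $\psi$.

Let $U:[0,1]\to[-\ell M,\ell M]$ be the inverse of the distribution function of $f$. Then $U'=1/(f\circ U)$ is positive and Hölder of exponent $\delta=\epsilon/4$. Extend $U$ affinely to $\mathbb R$, with matching slopes. The map $h$ in (2) is then a $C^{1+\delta}$ diffeomorphism.

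In the 'max' metric, the correlation integral of a product measure is the product of the correlation integrals. By (3) and (10), the first two coordinates of $mh^{-1}$ contribute a positive multiple of $r^{1+\alpha}(1-r/2)^{2-d}$. Each of the other $d-2$ coordinates contributes $2r(1-r/2)$. The product is $cr^{d-1+\alpha}$ for all small $r$. ∎

**Proof of Theorem 2:** *Exponents $\nu\ge d$ are impossible.* Suppose that $C(r)\le cr^d$ for small $r$. The convolution of $\mu$ with the uniform law on a cube of side $r$ has squared $L^2$ norm at most $r^{-d}C(r)\le c$. Hence $\mu$ has a density $f\in L^2$. The difference of two independent samples has the continuous density
$$\psi(z)=\|f\|_2^2-\tfrac12\|f(\cdot+z)-f\|_2^2.$$
A nonzero $L^2$ function has no period, so $\psi(z)<\psi(0)$ for $z\ne0$. Now $C(r)/(2r)^d$ is the mean of $\psi$ over $[-r,r]^d$. It tends to $\psi(0)>0$ and never equals it, which excludes (1) for $\nu\ge d$. Negative exponents are excluded by $C\le1$, and a point mass gives $\nu=0$.

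*The range $0<\nu<1$.* It suffices to work on a line. Let $G_0$ be the even function equal to $\xi^{-\nu/2}$ on $[1,\infty)$ and, on $[0,1]$, to the second order Taylor polynomial of that power at $1$. On $(0,\infty)$ one has $G_0\asymp\langle\xi\rangle^{-\nu/2}$ and $G_0''\asymp\langle\xi\rangle^{-\nu/2-2}$.

The function $|\xi|^{-\nu}-G_0^2$ is integrable and compactly supported. Write it as $\hat e$. Take an even $\chi\in C_c^\infty$ equal to $1$ near $0$, and put $e_N(u)=\chi(Nu)e(u)$. For $N\ge1$ and $i=0,1,2$,
$$|\hat e_N^{(i)}(\xi)|\lesssim N^{-1-i}\langle\xi/N\rangle^{-3}\lesssim N^{\nu-1}\langle\xi\rangle^{-\nu-i}.$$
For large $N$, the even continuous function $G=(G_0^2+\hat e_N)^{1/2}$ is therefore positive and convex on $(0,\infty)$, and it tends to $0$. By Pólya's criterion [4, Ch. XV], $G/G(0)$ is a characteristic function.

The difference of two independent samples from this law has characteristic function proportional to $|\xi|^{-\nu}-\hat e+\hat e_N$. Since $e=e_N$ near $0$, its law near $0$ is a positive multiple of $|u|^{\nu-1}du$. This is (1).

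*Non-integer $1<\nu<d$.* Apply Theorem 1 in dimension $\lceil\nu\rceil$, with $\alpha$ the fractional part of $\nu$, and append zero coordinates. The map $h$ is bi-Lipschitz on the cube, so the measure is Ahlfors regular.

*Integer $1\le\nu<d$.* Finite measures may be used and normalized at the end. For small $r$, length measure on an axis-parallel segment of length $l$ has correlation integral $2lr-r^2$. For two such segments crossing at right angles at their midpoints, it is $4lr+6r^2$. Products with $\nu-1$ further segments give Ahlfors regular measures on $\mathbb R^{\nu+1}$ with correlation integrals proportional to
$$r^\nu(1+br)(1-xr)^{\nu-1},\qquad b\ne0,\quad x>0.$$
For small $r$, correlation integrals add over measures with disjoint compact supports. So it suffices to show that the convex cone generated by the polynomials $(1+br)(1-xr)^{\nu-1}$ contains the constant $1$.

The closure of this cone contains $1$ and all of the polynomials $\pm r(1-xr)^{\nu-1}$. It therefore contains every polynomial of degree at most $\nu$ with non-negative constant term. A convex set in a finite dimensional space has the same interior as its closure, so the cone contains $1$.

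*Regular measures with $0<\nu<1/2$.* If an Ahlfors regular measure satisfies (1), its dimension is $\nu$. The distances between points of its support then form a set of Hausdorff dimension at most $2\nu<1$. This null set carries $dC$, which contradicts (1). ∎

**Proof of Theorem 3:** (3) Suppose that a non-atomic self-similar measure $\mu$ satisfies (1). Then $0<\nu<1$ by Theorem 2. Two of the generating similarities of positive weight, say $S_1$ and $S_2$, have different fixed points. Hence $S_1^nS_1S_2$ and $S_1^nS_2S_1$ have a common ratio $l_n$ and differ by a translation of length $t_n>0$, with $t_n\to0$. Fix $n$ with $t_n<r_0$.

The measure $\mu$ dominates a positive multiple of its image under each of the two maps. Therefore, as $t\to0$,
$$C(t_n+|l_n|t)-C(t_n-|l_n|t)\gtrsim C(t)=ct^\nu. \tag{11}$$
By (1) the left side is $O(t)$, which is a contradiction.

(2) The density of $U(x)$ has bounded variation, so its autocorrelation $\psi$ is Lipschitz. Differentiation of (3) gives
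$$C'(r)=2\psi(r)F(2r)-\int_{-r}^r\psi'(u)F(r+u)\,du. \tag{12}$$
The integral is Lipschitz in $r$, since $\psi'$ is bounded and $F$ is bounded and monotone. As $\psi(0)>0$, exact scaling would make $F$ locally Lipschitz on some interval $(0,r_1)$. But $dF$ is carried by the set of distances in $\Phi(K)$, which has dimension at most $2\alpha<1$. So $F$ would be constant on $(0,r_1)$, contrary to $F(v)\asymp v^\alpha$.

(1) Let $\mathcal N$ be the pullback of the 'max' norm by the linear part of $h$. Let $\eta$ be the law of the difference of two independent samples from $\sigma$. Write $u\in\mathbb R^{d-1}$ for the differences in the Lebesgue coordinates. For small $r$,
$$C(r)=\iint_{\mathcal N(u,z)\le r}\prod_i(1-|u_i|)\,du\,\eta(dz). \tag{13}$$
For Borel sets $E$ near $0$ one has $\eta(\lambda E)=\eta(E)/2=\lambda^\alpha\eta(E)$. With $\nu=d-1+\alpha$, it follows that
$$C(\lambda r)=\lambda^\nu\iint_{\mathcal N(u,z)\le r}\prod_i(1-\lambda|u_i|)\,du\,\eta(dz)>\lambda^\nu C(r). \tag{14}$$
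By Ahlfors regularity, $\nu$ is the only possible exponent, and (14) excludes it. ∎

# 4 Appendix

The function in Lemma 5 is a Fourier series with random signs, multiplied by a wide window. The window couples neighboring frequencies, so the amplitudes must depend on the signs. This dependence is weak enough for the Salem–Zygmund argument for random trigonometric polynomials [7] to go through, with the following inequality in place of independence.

**Theorem 4** (McDiarmid [11]) *Let $Z$ be a function of finitely many independent random variables. Suppose that changing the $k$th variable changes $Z$ by at most $d_k$. Then*
$$P(|Z-EZ|>x)\le2\exp\Big(-2x^2\Big/\sum_kd_k^2\Big).$$

By taking conditional expectations and passing to the limit, the same bound holds for a bounded measurable function of countably many independent variables.

**Proof of Lemma 5:** *The window.* Fix a real even $w\in C_c^\infty((-1,1))$ with $\int w^2=1$. Put $w_L(t)=L^{-1/2}w(t/L)$ and
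$$A_k(u)=\int w_L(t+u/2)\,w_L(t-u/2)\,e^{ikt}dt,\qquad k\in\mathbb Z.$$
These functions are real, smooth, and even in both $k$ and $u$. Also $A_0(0)=1$, and $A_0\ge1/2$ on $[-1,1]$ for large $L$.

Take an even $\chi\in C_c^\infty((-1,1))$ equal to $1$ near $0$, and put
$$B_k(x)=\frac1{2\pi}\int\chi(u)\frac{A_k(u)}{A_0(u)}e^{-ixu}du.$$
Then $B_k(x)$ is real and even in both $k$ and $x$. Integration by parts in $t$ and in $u$ gives
$$|B_k(x)|\lesssim L^{-1}\langle k\rangle^{-6}\langle x\rangle^{-6},\qquad k\ne0, \tag{15}$$
uniformly for large $L$.

*The target coefficients.* The Fourier transform of $e^{-|u|^\epsilon}$ is a multiple of a symmetric stable density. It is positive and $\asymp\langle\xi\rangle^{-1-\epsilon}$ [4, Ch. XVII]. Hence the periodic function
$$\phi_0(u)=\sum_{k\in\mathbb Z}e^{-|u+2\pi k|^\epsilon}$$
has Fourier coefficients $\beta_n^0\asymp\langle n\rangle^{-1-\epsilon}$. Put $c_0=\phi_0(0)$ and
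$$\phi(u)=\frac{c_0-|u|^\epsilon+\rho(|u|)}{A_0(u)}.$$
The difference $\phi-\phi_0$ is even and has order $2\epsilon$. By Lemma 1 and (4), it agrees on $[-s,s]$ with an even function supported in $[-2s,2s]$ whose norm in $\mathcal B$ is $O(s^\epsilon)$. Add the periodization of this function to $\phi_0$. If $s$ is small enough, depending on $\rho$ and $L$, the result has real even coefficients $\beta_n$ with
$$\tfrac12\beta_n^0\le\beta_n\le2\beta_n^0,\qquad \sum_n\beta_ne^{inu}=\phi(u)\ \text{ near }0. \tag{16}$$
From here on only (16) is used, so the constants do not depend on $\rho$.

*The amplitudes.* Let $\mathcal Y$ be the set of real even sequences $y$ with $\sup|y_n|\le2$. For $y\in\mathcal Y$ put
$$Z(t)=\sum_n\sqrt{\beta_n}\,y_ne^{int},\qquad g=w_LZ.$$
The series converges locally in $L^2$. For $u$ near $0$,
$$\frac{(g\star g)(u)}{A_0(u)}=\sum_n\beta_ny_n^2e^{inu}+\sum_{n\ne l}\sqrt{\beta_n\beta_l}\,y_ny_l\,e^{i(n+l)u/2}\chi(u)\frac{A_{n-l}(u)}{A_0(u)}.$$
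The right side converges absolutely and uniformly on $[-\pi,\pi]$. Its $j$th Fourier coefficient there is $\beta_j(y_j^2+Q_j(y))$, where
$$Q_j(y)=\sum_{n\ne l}\Lambda_{jnl}\,y_ny_l,\qquad\Lambda_{jnl}=\frac{\sqrt{\beta_n\beta_l}}{\beta_j}B_{n-l}\Big(j-\frac{n+l}2\Big).$$
By (16), the required identity holds as soon as
$$y_j^2+Q_j(y)=1\quad\text{for all }j. \tag{17}$$

Both $\langle n-j\rangle$ and $\langle l-j\rangle$ are at most $\langle n-l\rangle\langle j-(n+l)/2\rangle$. Moreover $\sqrt{\beta_n/\beta_j}\lesssim\langle n-j\rangle$. So (15) gives
$$|\Lambda_{jnl}|\lesssim L^{-1}\langle n-j\rangle^{-2}\langle l-j\rangle^{-2}.$$
Fix $L$, depending only on $\epsilon$, so large that $|Q_j|\le1/2$ on $\mathcal Y$ and
$$\Big|\sqrt{1-Q_j(y)}-\sqrt{1-Q_j(y')}\Big|\le\sum_n\theta_{j-n}|y_n-y_n'|,\qquad y,y'\in\mathcal Y, \tag{18}$$
for a sequence $\theta\ge0$ with $\sum\theta_n\le1/2$.

Let $\varsigma=(\varsigma_k)_{k\ge0}$ be a sequence of signs. Since $Q_{-j}=Q_j$ on $\mathcal Y$, the map
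$$y\mapsto\Big(\varsigma_{|j|}\sqrt{1-Q_j(y)}\Big)_{j\in\mathbb Z}$$
takes $\mathcal Y$ into itself. By (18) it is a contraction in the supremum norm. Its fixed point $y(\varsigma)$ solves (17). Since $Q_j(-y)=Q_j(y)$, uniqueness gives $y(-\varsigma)=-y(\varsigma)$.

Suppose that the signs are changed on a set $E$ of indices, and let $\Delta_j$ be the absolute value of the resulting change in $y_j$. By (18),
$$\Delta\le4\cdot1_{E\cup(-E)}+\theta*\Delta.$$
The sequence $\Delta$ is bounded, so iteration gives
$$\Delta\le4\,G*1_{E\cup(-E)},\qquad G=\sum_{i\ge0}\theta^{*i},\qquad\sum_nG_n\le2. \tag{19}$$
In particular, each $y_j$ is continuous in $\varsigma$ for the product topology.

*The choice of signs.* Take the signs independent and fair. For $N=1,2,4,\dots$ let
$$Z_N(t)=2\sum_{N\le n<2N}\sqrt{\beta_n}\,y_n(\varsigma)\cos nt.$$
This is odd in $\varsigma$, so it has mean zero. By (19), changing $\varsigma_k$ changes it by at most
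$$d_k\lesssim N^{-(1+\epsilon)/2}\sum_{N\le n<2N}(G_{n-k}+G_{n+k}).$$
Thus $\sup_kd_k\lesssim N^{-(1+\epsilon)/2}$ and $\sum_kd_k\lesssim N^{(1-\epsilon)/2}$, so that $\sum_kd_k^2\lesssim N^{-\epsilon}$. Theorem 4 gives, for some $c'>0$,
$$P\big(|Z_N(t)|>xN^{-\epsilon/4}\big)\le2\exp(-c'x^2N^{\epsilon/2}).$$

By Bernstein's inequality, $\sup|Z_N'|\le2N\sup|Z_N|$. Hence $\sup|Z_N|$ is at most twice the maximum of $|Z_N|$ over $16N$ equally spaced points of a period. Choose $x$, depending only on $\epsilon$, so that
$$\sum_{N=1,2,4,\dots}32N\exp(-c'x^2N^{\epsilon/2})<1.$$
Then for some choice of signs, and for every $N$,
$$\sup|Z_N|\le2xN^{-\epsilon/4},\qquad\sup|Z_N'|\le4xN^{1-\epsilon/4}.$$
Summing over $N$ shows that $Z=\sqrt{\beta_0}\,y_0+\sum_NZ_N$ is bounded by a constant depending only on $\epsilon$. Splitting the sum at $N\approx|t-t'|^{-1}$ shows that $|Z(t)-Z(t')|\lesssim|t-t'|^{\epsilon/4}$. So $g=w_LZ$ has all the stated properties. ∎
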